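# Gradient-Trained Kernels Learn Gaussian Multi-Index Models and Can Need Far Fewer Samples than Narrow Direct Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adank method of Xu, Yu and Zhong predicts by averaging labels, with weights given by a trained function of two inputs. In their experiments it beats direct neural prediction when data are scarce. We prove that an advantage of this kind exists and is polynomial in the dimension.

Let the input be standard Gaussian in $\mathbb R^d$ and the response bounded. Let the regression function be any fixed function of finitely many unknown projections, with leap exponent $k^*$. We train a particular signed kernel with $O(d)$ parameters by projected gradient descent, using fresh batches and a small output scale, and then average labels over a narrow window in the learned coordinates. The estimator is consistent once the sample size is of larger order than $d^{\max(k^*,2)/2}\log^3d$. For class labels, this exponent matches the known lower bound for low-degree polynomial algorithms.

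On a noisy parity of order $k\ge3$, the kernel therefore needs $d^{k/2}$ samples. Every rotation-equivariant direct model with polylogarithmically many weight vectors and fresh-batch gradient steps needs $d^{k-1}$, and label-independent weights need $d^k$, all up to logarithmic factors.

## 1 Introduction

Many predictors have the form $\sum_iw_i(x)Y_i$. Xu et al. [2024] divide them according to whether the weights are fixed by the inputs or adapted to the labels. Their method, Adank, takes $w_i(x)$ proportional to $f(X_i,x)$ for a trainable and possibly signed kernel $f$. Each training step predicts a batch of queries from a batch of references. They report that this improves on a network applied directly to $x$, especially in small samples, and they ask what the kernel learns.

Their theory bounds the risk of a global empirical minimizer. It does not explain the advantage, since a direct network attains the usual nonparametric rates as well. We look for the explanation in training. Can gradient descent on a function of *two* inputs find structure that gradient descent on a function of *one* input misses?

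We study this question for Gaussian multi-index models, in which the regression function depends on a few unknown projections. Their difficulty is measured by a leap exponent $k^*$, defined in Section 4.1. Our contributions are the following.

- **Training succeeds for every link function.** For bounded responses and a fixed number of projections, query–reference training of one explicit kernel recovers all the projections from $\tilde O(d^{\max(k^*,2)/2})$ samples. All directions are trained jointly from a random start. To our knowledge, this exponent was previously reached for general multi-index models only by sequential spectral methods.
- **We identify directions that the kernel must learn at each sample size.** For every $k\ge2$, with $\tilde O(d^{k/2})$ samples it captures all directions reachable by leaps of order at most $k$. One step-size schedule serves every $k$ and every link.
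- **Comparing inputs gives a polynomial gain.** On a noisy parity of order $k\ge3$, direct equivariant models with comparable numbers of weight vectors and fresh-batch steps need $\tilde\Omega(d^{k-1})$ samples. This holds for every depth, loss and update rule.

Section 2 reviews related work, Section 3 describes the estimator, Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

## 2 Related works

**Deterministic weights.** Nadaraya–Watson, nearest neighbor and kernel ridge estimators with fixed tuning are linear in the labels. Dimension arguments give strong lower bounds for such methods (Kamath et al. [2020]). Theorem 2(i) is that standard argument, included for comparison.

**Learned weights.** Goldberger et al. [2004] and Weinberger and Tesauro [2007] train the metric of a weighted average by gradient descent. Conn and Li [2019] show that cross-validated bandwidth matrices adapt to index structure, given a minimizer of the criterion. Zhou et al. [2026] prove approximation and stationarity results for neural weights. These works do not give the sample size at which gradient training finds the relevant directions.

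**Direct gradient training.** For one index with exponent $k\ge3$, online SGD uses about $d^{k-1}$ samples (Ben Arous et al. [2021]). Abbe et al. [2023] introduce the leap and prove a bound of this order for a class of polynomials. Bietti et al. [2023] analyze population gradient flow for general multi-index links through Gaussian averaging operators, which we also use.

For a single index, the order $d^{k/2}$ is attained by smoothing the loss (Damian et al. [2023]) or by perturbing the weights and transforming the labels (Chen et al. [2025]). Joshi et al. [2025] explain the role of the input norm in such gains. Our lower bound allows the direct model to use that norm.

**Spectral methods.** The closest work is Damian et al. [2025]. They define the generative leap exponent, prove a low-degree lower bound of order $d^{\max(k^*,2)/2}$, and match it without logarithmic factors. Their procedure extracts directions in stages, from the spectra of U-statistics of Hermite tensors. The reason that pairs help is the same in their work and ours, and goes back to tensor unfolding (Richard and Montanari [2014]). Our contribution is to obtain the exponent by joint gradient training on one objective, and to separate such training from direct training.

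Our analysis also borrows the determinant potential of Zhang and Balzano [2016] and the two noise conditions in the noisy power method of Hardt and Price [2014].

Table 1: Sample sizes for a noisy Gaussian parity of order $k\ge3$, up to logarithmic factors.

| Method | Sample size |
|---|---|
| Label-independent weights | at least $d^k$ |
| Direct equivariant model, polylogarithmically many weight vectors and fresh batches | at least $d^{k-1}$ |
| Trained kernel of Section 3 | at most $d^{k/2}$ |

## 3 Method

### 3.1 Notations

**Norms.** We write $|\cdot|$ for Euclidean and Hilbert norms of vectors. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the Gaussian $L_2$ norm of a function, and $\|\cdot\|_F$ the Frobenius or Hilbert–Schmidt norm. The orthogonal projection onto a subspace $S$ is $\Pi_S$. Responses lie in a separable Hilbert space $\mathbb H$. With $h_0(x)=\mathbb E[Y\mid X=x]$, the excess risk of $h$ is $\mathcal R(h)=\|h-h_0\|^2$.

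**Hermite expansions.** The component of $\phi$ of Hermite degree $q$ is $\phi_q$. We identify it isometrically with a symmetric $q$-tensor. The directional derivative $\partial_v$ acts term by term and sends degree $q$ to degree $q-1$, with norm at most $\sqrt q\,|v|$. Its adjoint is $\partial_v^*$. We treat $\partial_v\phi$ as a formal series, so no smoothness is assumed.

**Mehler kernels.** For a symmetric matrix $R$ with $\|R\|<1$, let

$$M_R(x',x)=\det(I-R^2)^{-1/2}\exp\Big\{\tfrac12|x'|^2-\tfrac12(x'-Rx)^\top(I-R^2)^{-1}(x'-Rx)\Big\}.$$

This is a Gaussian window divided by the design density, and it is symmetric in $x,x'$. The operator $\mathcal T_R\phi(x)=\mathbb E[M_R(X',x)\phi(X')]$, where $X'\sim N(0,I_d)$, acts on degree $q$ as $R^{\otimes q}$ (Janson [1997], Chapter 4). Summing squared eigenvalues on scalar functions gives

$$\sum_{q\ge0}t^q\,\big\|\mathcal T_R|_{\text{degree }q}\big\|_F^2=\det(I-tR^2)^{-1},\qquad 0\le t\|R\|^2<1.\tag{1}$$

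### 3.2 The kernel

Let $d\ge16$ and $\rho=d^{-1/2}$. The parameter is a matrix $W\in\mathbb R^{d\times s}$ with orthonormal columns, and the kernel is

$$f_W=M_{\rho I+WW^\top/2}-(1-\rho)\,M_{WW^\top/2}.\tag{2}$$

It depends on its inputs through the learned features $W^\top x$ and $W^\top x'$, the two norms, and the inner product $x^\top x'$.

### 3.3 Optimization

Draw $W_0$ uniformly among matrices with orthonormal columns. At step $t=0,\dots,T-1$, take $n$ fresh queries $(X_i,Y_i)$ and $n$ fresh references $(X_j',Y_j')$, and set

$$\hat L_t(W)=\frac1n\sum_{i=1}^n\Big|Y_i-\frac{\alpha}{n}\sum_{j=1}^nf_W(X_j',X_i)Y_j'\Big|^2,\qquad
W_{t+1}=\operatorname{orth}\Big(W_t-\frac{\eta}{2\alpha}\nabla\hat L_t(W_t)\Big).\tag{3}$$

Here $0<\alpha\le1/n$ is the output scale and $\nabla$ is the ordinary gradient in $W$. The map $\operatorname{orth}$ orthonormalizes the columns, completing them if they are dependent.

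Let $\hat W=W_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$. Using an independent evaluation sample of size $n_2$, predict

$$\hat h(x)=\frac1{n_2}\sum_{j=1}^{n_2}M_{\theta\hat W\hat W^\top}(X_j,x)\,Y_j,\qquad\theta=1-n_2^{-1/(2s)}.\tag{4}$$

The total sample size is $N=2nT+n_2$.

### 3.4 Discussion

The query–reference loss, the signed kernel and the separate evaluation sample follow Adank. The particular kernel (2) is our choice, and we make no claim about generic multilayer or convolutional kernels.

Training with a small output scale and adjusting the predictor afterwards is common in analyses of feature learning, as in Abbe et al. [2023]. At this scale, the leading term of the gradient is that of the unnormalized kernel–target alignment (Cristianini et al. [2001]). Each step evaluates $n^2$ pairs, so the gain we prove concerns samples and not running time.

## 4 Theory

### 4.1 Multi-index models

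**Assumption 1.** $X\sim N(0,I_d)$ and $|Y|\le1$.

**Assumption 2.** $h_0(x)=g(U^\top x)$, where $U\in\mathbb R^{d\times r}$ has orthonormal columns. The measurable link $g:\mathbb R^r\to\mathbb H$ and the integers $s\ge r\ge1$ do not depend on $d$. The link is not almost everywhere a function of the projection onto a proper subspace.

For a subspace $S\subseteq\mathbb R^r$, write $g=\sum_{l\ge0}g_{S,l}$, where $g_{S,l}$ has Hermite degree $l$ in the variables of $S^\perp$. Thus $g_{S,0}$ is the conditional expectation of $g$ given the coordinates in $S$.

Call $S$ **$k$-closed** if $g_{S,1}=\dots=g_{S,k}=0$. This says that, once $S$ is known, no new direction appears in correlations of order at most $k$. The whole space is always $k$-closed. Let $S_k$ be the intersection of all $k$-closed subspaces.

**Lemma 1.** *Under Assumptions 1 and 2, $S_k$ is $k$-closed, and $S_k=\mathbb R^r$ for all large $k$.*

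The **leap exponent** $k^*$ is the least $k\ge1$ with $S_k=\mathbb R^r$.

### 4.2 Regression

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix an integer $k\ge2$. Let $d\to\infty$ with $0<\alpha\le1/n$, $n_2\to\infty$ and*

$$\frac{T}{\log d}\to\infty,\qquad\frac{\eta}{d^{(k-1)/2}}\to\infty,\qquad\frac{\eta\sqrt d\,T^2}{n}\to0.\tag{5}$$

*Then the procedure (3)–(4) satisfies*

$$\mathbb E\big\|(I-\hat W\hat W^\top)U\Pi_{S_k}\big\|_F^2\to0,\qquad\limsup_{d\to\infty}\mathbb E\,\mathcal R(\hat h)\le\|g-g_{S_k,0}\|^2.$$

*If $k\ge k^*$, then $\mathbb E\,\mathcal R(\hat h)\to0$, and $\hat W$ may also be taken to be the last iterate $W_T$.*

**Corollary 1.** *Under Assumptions 1 and 2, the conclusions of Theorem 1 can be achieved whenever $N/(d^{k/2}\log^3d)\to\infty$. The single schedule*

$$T=\lceil\log^2d\rceil,\qquad\eta=n/(\sqrt d\log^5d),\qquad\alpha=1/n,\qquad n_2=n$$

*achieves them for every fixed $k\ge2$ such that $n\ge d^{k/2}\log^6d$.*

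For the first statement, put $\omega=N/(d^{k/2}\log^3d)$ and take $T\asymp\omega^{1/5}\log d$, $\eta=\omega^{1/5}d^{(k-1)/2}$ and $n_2=n\asymp N/T$. In both cases (5) follows by substitution.

The proof of Theorem 1 has three parts.

1. A population step multiplies $W$ by $I+\eta G$, where $G\succeq0$ depends on $W$ and has range in the span of $U$. Such a step never decreases $\log\det(U^\top WW^\top U)$, however large $\eta$ is. This potential starts at $-O(\log d)$ and is at most zero.
2. Because of the term $\rho I$ in (2), a step can gain little only if $W$ already nearly contains $US_k$.
3. The subtraction in (2) makes the kernel operator have norm $O(\rho)$. The sampling error is then negligible when $n\gg\eta\sqrt d$, even if some directions carry far more signal than others.

The argument never has to follow the order in which directions are learned.

### 4.3 Classification

Let $Y$ be a one-hot label, and predict the largest coordinate of $\hat h$. The excess error probability is at most $\sqrt{2\mathcal R(\hat h)}$. Hence this classifier is Bayes consistent under Theorem 1 when $k\ge k^*$.

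For such labels, $g_{S,l}\ne0$ means that some Hermite polynomial of degree $l$ on $S^\perp$ has nonzero conditional mean, given the label and the coordinates in $S$. This is the notion of leap in Damian et al. [2025], and $k^*$ is their generative leap exponent. Their lower bound shows that the power of $d$ in Corollary 1, with $k=\max(k^*,2)$, is optimal in the low-degree polynomial framework. None of our proofs uses that bound.

### 4.4 Comparison with deterministic weights and direct models

A **direct learner** with $s$ weight vectors, $T$ rounds and batch size $m$ operates as follows. In round $t$:

1. It chooses $W_t\in\mathbb R^{d\times s}$.
2. For a fresh batch of size $m$, it observes all the triples $(W_t^\top X_i,|X_i|,Y_i)$.
3. It chooses $\psi_1,\dots,\psi_m\in\mathbb R^s$ and observes $\sum_iX_i\psi_i^\top$.

Finally it chooses $W_{T+1}$ and outputs a function of $(W_{T+1}^\top x,|x|)$. Every choice may be an arbitrary randomized function of the earlier observations.

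This covers training, with one gradient evaluation per batch, of any differentiable model satisfying $F(Ox;OW,\vartheta)=F(x;W,\vartheta)$ for all orthogonal $O$. Indeed, the value and the $\vartheta$-gradient of such a model depend on $x$ only through $(W^\top x,|x|)$. Its $W$-gradient is $x\psi^\top$ plus a matrix with columns in the span of $W$, with coefficients determined by the same quantities. In particular, every network whose first layer has at most $s$ linear units is covered, whatever its depth, loss or update rule.

For the comparison, let $X\sim N(0,I_d)$, let $U\in\mathbb R^{d\times k}$ be uniform with orthonormal columns, and let

$$Y\in\{-1,1\},\qquad\mathbb E[Y\mid X,U]=g(U^\top X),\qquad g(z)=\tfrac12\prod_{a=1}^k\operatorname{sgn}(z_a).\tag{6}$$

The zero predictor has excess risk $1/4$. The lowest Hermite component of $g$ is a nonzero multiple of $z_1\cdots z_k$, which is not a function on any proper subspace. Hence $k^*=k$.

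**Theorem 2.** *Consider model (6) with fixed $k\ge3$.*

*(i) If $\tilde h(x)=\sum_{i=1}^Nw_i(x)Y_i$, where the functions $w_i$ depend only on the inputs and on independent randomness, then $\mathbb E\,\mathcal R(\tilde h)\ge\frac14\big(1-N/\binom dk\big)$.*

*(ii) If $\tilde h$ is produced by a direct learner, where $s,T,m$ may depend on $d$ and $m(sT/d)^{k-1}\to0$, then $\liminf_{d\to\infty}\mathbb E\,\mathcal R(\tilde h)\ge\frac14$.*

By Corollary 1, the trained kernel has vanishing risk on this problem with $s=k$, $T=\lceil\log^2d\rceil$ and batches of size $\tilde O(d^{k/2})$. A direct learner with the same budgets does asymptotically no better than predicting zero. The kernel (2) is itself rotation-equivariant. The only additional quantities it uses are the inner products between queries and references.

## 5 Conclusion

Query–reference training of a signed kernel learns every bounded Gaussian multi-index model of fixed rank. For class labels it does so with the exponent predicted by low-degree lower bounds. On parities it needs polynomially fewer samples than narrow direct models trained for a comparable number of fresh-batch steps.

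The upper bound is asymptotic, uses the Gaussian design, and has constants that grow exponentially with $s$. The lower bound does not cover direct learners with $sT$ of order $d$ or larger, or learners that reuse batches. Whether the convolutional kernels used by Xu et al. [2024] benefit from the same mechanism remains open.

## Appendix

### A Proof of Lemma 1

Summing over an orthonormal basis of $S^\perp$ gives $\sum_v\|\partial_vg_{S,l}\|^2=l\|g_{S,l}\|^2$. Therefore

$$S\text{ is }k\text{-closed}\iff\text{for all }v\perp S,\ \partial_vg\text{ has no component of degree}<k\text{ in }S^\perp.\tag{7}$$

Let $S$ be $k$-closed and $v\perp S$. Every term of $\partial_vg$ has degree at least $k$ in $S^\perp$, and hence in the larger space $S_k^\perp$. As $S$ varies, these vectors $v$ span $S_k^\perp$. By linearity and (7), $S_k$ is $k$-closed.

The spaces $S_k$ increase with $k$, so they eventually equal one space $S$. This space is $k$-closed for all $k$, which gives $g=g_{S,0}$. Assumption 2 forces $S=\mathbb R^r$. ∎

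### B Proof of Theorem 1

In this section, $C$ depends only on $r$ and $s$. In B.1–B.4, $W$ is a fixed matrix with orthonormal columns.

#### B.1 The kernel operator

Let $\mathcal D$ be the integral operator of $f_W$. On Hermite polynomials of degree $j$ in $\operatorname{span}W$ and degree $l$ in its orthogonal complement, its eigenvalue is

$$\lambda_{jl}=(\tfrac12+\rho)^j\rho^l-(1-\rho)2^{-j}\,\mathbf 1(l=0).$$

Since $\rho\le1/4$, we have $(\frac12+\rho)^j-2^{-j}\le j\rho(3/4)^{j-1}$. Hence, with $q=j+l$,

$$0\le\lambda_{jl}\le2\rho(q+1)(3/4)^q.\tag{8}$$

This decay makes all the series below converge. Define the $d\times d$ matrix $G$ by

$$v^\top Gw=\langle\partial_vh_0,\mathcal D\partial_wh_0\rangle.$$

It is positive semidefinite, with range in $\operatorname{span}U$. For a unit vector $v$ and $\phi=\partial_wh_0$, (8) gives

$$\|\partial_v^*\mathcal D\partial_wh_0\|^2\le\sum_q(q+1)\|\mathcal D\phi_q\|^2\le C\rho\sum_q\langle\phi_q,\mathcal D\phi_q\rangle=C\rho\,w^\top Gw.\tag{9}$$

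Let $v\in\mathbb R^d$ and $z\in\mathbb R^s$ be unit vectors, and put $w=Wz$. Moving $W$ in the direction $vz^\top$ moves both matrices in (2) in the direction $(vw^\top+wv^\top)/2$. By the product rule for $R^{\otimes q}$, the kernel $v^\top(\nabla f_W)z$ has operator

$$\tfrac12\big(\partial_v^*\mathcal D\partial_w+\partial_w^*\mathcal D\partial_v\big).\tag{10}$$

Differentiation of the Hermite coefficients under the integral is valid because they are moments of a nondegenerate Gaussian law.

With $R=\rho I+WW^\top/2$, we have $0\preceq\mathcal D\preceq\mathcal T_R$. By (1),

$$\|f_W\|^2+\|v^\top(\nabla f_W)z\|^2\le2\sum_q(q+1)^2\big\|\mathcal T_R|_{\text{degree }q}\big\|_F^2\le C\det(I-\tfrac32R^2)^{-1}\le C.\tag{11}$$

The last bound holds because $\frac32R^2$ has $s$ eigenvalues at most $27/32$ and the others equal $3/(2d)$.

#### B.2 The sampling error

Put $A=I+\eta G$, and let $\tilde W=W-\frac{\eta}{2\alpha}\nabla\hat L(W)$ be computed from a fresh batch.

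For $\epsilon<1$, an **$\epsilon$-tilt** of a subspace $\mathcal V$ is a subspace $(I+\Delta)\mathcal V$, where $\Delta:\mathcal V\to\mathbb R^d$ is linear and

$$\|\Delta\|\le\epsilon,\qquad\|U^\top\Delta\|\le\epsilon/\sqrt d.$$

**Lemma 2.** *Suppose $\chi:=\eta\sqrt d/n\le1$. There is a random variable $\epsilon\ge0$ with $\mathbb E\epsilon\le C\sqrt\chi$ that has the following property. If $\epsilon\le1/10$, then $\operatorname{span}\tilde W$ is a $4\epsilon$-tilt of $A\mathcal V^\circ$, for some $\epsilon$-tilt $\mathcal V^\circ$ of $\operatorname{span}W$.*

*Proof.* We have $-\nabla\hat L/(2\alpha)=Z-\alpha Z'$, where

$$Z=\frac1{n^2}\sum_{i,j}\langle Y_i,Y_j'\rangle\nabla f_W(X_j',X_i),\qquad
Z'=\frac1{n^3}\sum_{i,j,l}\langle Y_l',Y_j'\rangle f_W(X_l',X_i)\nabla f_W(X_j',X_i).$$

Let $\nu(\phi)$ be the average of $\langle Y,\phi(X)\rangle$ over the $2n$ observations, minus its mean. Then $\mathbb E\nu(\phi)^2\le\|\phi\|^2/n$. Define a random matrix $H$ by $v^\top Hw=\nu(\partial_v^*\mathcal D\partial_wh_0)$. By (10), the Hoeffding decomposition of $Z$ is

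$$Z=GW+(H+H^\top)W+Z_2,$$

where $Z_2$ is the degenerate part. By (9) and (11), for unit vectors $v,z$ and any $w$,

$$\mathbb E(v^\top Hw)^2\le\frac{C\rho}{n}\,w^\top Gw,\qquad\mathbb E(v^\top Z_2z)^2\le\frac C{n^2}.\tag{12}$$

Cauchy–Schwarz and (11) also give $\mathbb E\|Z'\|_F\le C\sqrt d$ and $\mathbb E\|U^\top Z'\|_F\le C$.

Set $\Gamma=\eta HA^{-1/2}$ and $E=\eta(Z_2-\alpha Z')$, and define

$$\epsilon=\|\Gamma\|+\|E\|+\sqrt d\,\big(\|U^\top\Gamma\|+\|W^\top\Gamma\|+\|U^\top E\|\big).$$

Since $\operatorname{tr}(\eta GA^{-1})\le r$, (12) gives $\mathbb E|\Gamma^\top v|^2\le C\eta\rho/n=C\chi/d$ for each unit vector $v$. Since $\alpha\le1/n$, we have $\mathbb E\|E\|_F\le C\chi$ and $\mathbb E\|U^\top E\|_F\le C\chi/\sqrt d$. Thus $\mathbb E\epsilon\le C\sqrt\chi$.

Let $W^\circ=W+A^{-1/2}\Gamma^\top W$. Then $\|W^\circ-W\|\le\epsilon/\sqrt d$, so $\mathcal V^\circ=\operatorname{span}W^\circ$ is an $\epsilon$-tilt of $\operatorname{span}W$. Moreover,

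$$\tilde W=AW+\Gamma A^{1/2}W+A^{1/2}\Gamma^\top W+E=AW^\circ+\Gamma A^{-1/2}(AW^\circ)+(E-\Gamma\Gamma^\top W).$$

For $\epsilon\le1/10$ we have $|AW^\circ z|\ge|W^\circ z|\ge|z|/2$ for all $z$. The linear map $\Delta:AW^\circ z\mapsto(\tilde W-AW^\circ)z$ therefore satisfies $\|\Delta\|\le\epsilon+2(\epsilon+\epsilon^2)\le4\epsilon$. In the same way, $\|U^\top\Delta\|\le4\epsilon/\sqrt d$. ∎

#### B.3 The potential

For an $s$-dimensional subspace $\mathcal V$, let $P(\mathcal V)=U^\top\Pi_{\mathcal V}U$. Write its eigenvalues as $c_1^2\ge\dots\ge c_r^2$, with $c_i\ge0$, and put

$$\Psi(\mathcal V)=-\log\det P(\mathcal V)\ge0.$$

Let $\bar G=U^\top GU$ and $B=(I+\eta\bar G)^{-1}$.

**Lemma 3.** *Let $P=P(\mathcal V)$, and suppose $c_r(\mathcal V)\ge\kappa/\sqrt d$ with $0<\kappa\le1$.*

*(a) If $\epsilon\le\kappa/2$, every $\epsilon$-tilt $\mathcal V'$ of $\mathcal V$ satisfies $c_i(\mathcal V')\ge e^{-3\epsilon/\kappa}c_i(\mathcal V)$ for all $i$.*

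*(b) We have $c_r(A\mathcal V)\ge c_r(\mathcal V)$ and $\Psi(A\mathcal V)\le\Psi(\mathcal V)-\operatorname{tr}[(I-P)(I-B^2)]$.*

*Proof.* (a) If $V$ is an orthonormal basis of $\mathcal V$, the $c_i$ are the singular values of $U^\top V$. Replacing $V$ by $V+\Delta V$ changes them by at most $\epsilon/\sqrt d$. Orthonormalizing multiplies on the right by a matrix whose singular values are at least $1/(1+\epsilon)$. Hence $c_i(\mathcal V')\ge c_i(\mathcal V)(1-\epsilon/\kappa)/(1+\epsilon)$, which implies the claim.

(b) The formula for a minimum-norm solution of a linear system gives

$$z^\top(P^{-1}-I)z=\min\{|(I-UU^\top)v|^2:\ v\in\mathcal V,\ U^\top v=z\}.$$

Applying $A$ leaves $(I-UU^\top)v$ unchanged and multiplies $U^\top v$ by $B^{-1}$. Thus $P'=P(A\mathcal V)$ satisfies

$$P'^{-1}-I=B(P^{-1}-I)B.$$

Since $\|B\|\le1$, the first claim follows. Now put $F=P^{-1}-I$ and use $\det(I+BFB)=\det(I+F^{1/2}B^2F^{1/2})$. Multiplying the latter matrix by $P^{1/2}$ on both sides gives

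$$\frac{\det P}{\det P'}=\det\Big(I-(I-P)^{1/2}(I-B^2)(I-P)^{1/2}\Big)\le\exp\big\{-\operatorname{tr}[(I-P)(I-B^2)]\big\}.\qquad∎$$

#### B.4 A small gain implies recovery

Let $P=U^\top WW^\top U$, and define the gain at $W$ by

$$\gamma(W)=\operatorname{tr}[(I-P)(I-B^2)]\in[0,r].$$

**Lemma 4.** *For each $\varepsilon>0$ there is $\delta>0$, depending only on $g,k,\varepsilon$, such that $\gamma(W)\le\delta$ and $\eta\rho^{k-1}\ge1/\delta$ imply $\operatorname{tr}[(I-P)\Pi_{S_k}]\le\varepsilon$.*

*Proof.* Let $J_{q,l}(P)$ be the sum of the $\binom ql$ tensor products with $l$ factors $I$ and $q-l$ factors $P/2$. These operators are positive semidefinite and increasing in $P$. For $v\in\mathbb R^r$ and $\phi=\partial_vg$,

$$v^\top\bar Gv=\sum_q\big\langle\phi_q,[(\rho I+P/2)^{\otimes q}-(1-\rho)(P/2)^{\otimes q}]\phi_q\big\rangle=\sum_{q,l}\rho^{\max(l,1)}\langle\phi_q,J_{q,l}(P)\phi_q\rangle.$$

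Since $k\ge2$, it follows that $\bar G\succeq\rho^{k-1}K(P)$, where

$$v^\top K(P)v=\sum_q\sum_{l<k}\langle\phi_q,J_{q,l}(P)\phi_q\rangle.$$

This series converges uniformly over $0\preceq P\preceq I$. So $K$ is continuous and increasing, and it does not depend on $d$.

Let $S$ be spanned by the eigenvectors of $\bar G$ with eigenvalue at least $1/\eta$. Then $I-B^2\succeq\frac34\Pi_S$, and the hypotheses give

$$\operatorname{tr}[(I-P)\Pi_S]\le\tfrac43\delta,\qquad\operatorname{tr}[K(P)\Pi_{S^\perp}]\le\frac r{\eta\rho^{k-1}}\le r\delta.\tag{13}$$

Suppose the lemma fails. Letting $\delta\to0$ and using compactness, we obtain a pair $(P,S)$ for which both traces in (13) vanish and $\operatorname{tr}[(I-P)\Pi_{S_k}]\ge\varepsilon$.

The first trace vanishes only if $P$ is the identity on $S$, so $P\succeq\Pi_S$. By monotonicity, $v^\top K(\Pi_S)v=0$ for all $v\perp S$. Now $J_{q,l}(\Pi_S)$ dominates $2^{-q}$ times the projection onto tensors with exactly $l$ factors in $S^\perp$. Thus, for $v\perp S$, the series $\partial_vg$ has no component of degree below $k$ in $S^\perp$.

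By (7), $S$ is $k$-closed. Hence $P\succeq\Pi_S\succeq\Pi_{S_k}$, which gives $\operatorname{tr}[(I-P)\Pi_{S_k}]=0$, a contradiction. ∎

#### B.5 Completion of the proof

**Recovery.** Apply Lemma 2 conditionally on $W_t$, and call the resulting variable $\epsilon_t$. By (5), $\mathbb E\sum_t\epsilon_t\le CT\sqrt\chi\to0$. So there are numbers $\zeta_d\to0$ such that $\sum_t\epsilon_t\le\zeta_d$ with probability tending to one.

The matrix $\sqrt d\,U^\top W_0$ converges in law to an $r\times s$ standard Gaussian matrix, which has rank $r$ almost surely. Thus, for a small fixed $\kappa>0$, the event

$$\mathcal E=\Big\{c_r(\operatorname{span}W_0)\ge2\kappa/\sqrt d,\ \ \sum_t\epsilon_t\le\zeta_d\Big\}$$

has limiting probability as close to one as we wish.

Work on $\mathcal E$ with $d$ large. By Lemmas 2 and 3, step $t$ multiplies $c_r$ by at least $e^{-15\epsilon_t/\kappa}$. By induction, all iterates and intermediate subspaces have $c_r\ge\kappa/\sqrt d$, so Lemma 3 applies throughout. The first tilt of step $t$ changes $P$ by at most $C\epsilon_t$ in norm. Writing $\Psi_t=\Psi(\operatorname{span}W_t)$, we obtain

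$$\Psi_{t+1}\le\Psi_t-\gamma(W_t)+C\epsilon_t/\kappa.\tag{14}$$

Summing over $t$ gives

$$\frac1T\sum_{t<T}\gamma(W_t)\le\frac{r\log(d/\kappa^2)+C\zeta_d/\kappa}{T}\to0.$$

Since $\kappa$ is arbitrary, $\gamma(\hat W)\to0$ in probability. By (5), $\eta\rho^{k-1}\to\infty$. With $\hat P=U^\top\hat W\hat W^\top U$, Lemma 4 now shows that

$$\|(I-\hat W\hat W^\top)U\Pi_{S_k}\|_F^2=\operatorname{tr}[(I-\hat P)\Pi_{S_k}]\to0$$

in probability. The quantity is bounded, so it also converges in mean.

If $k\ge k^*$, then $\hat P\to I$ and $\Psi_\tau\to0$ in probability. By (14), $\Psi_T\le\Psi_\tau+C\zeta_d/\kappa$ on $\mathcal E$. Hence recovery also holds for $W_T$.

**Prediction.** Given $\hat W$, the estimator (4) has mean $\mathcal Th_0$, where $\mathcal T=\mathcal T_{\theta\hat W\hat W^\top}$. By (1), its integrated variance is at most $(1-\theta^2)^{-s}/n_2\le n_2^{-1/2}$. Since $0\preceq\mathcal T\preceq I$, its squared bias is at most

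$$\langle h_0,(I-\mathcal T)h_0\rangle=\|g\|^2-\Phi(\theta\hat P),\qquad\Phi(Q):=\sum_q\langle g_q,Q^{\otimes q}g_q\rangle.$$

The function $\Phi$ is continuous and increasing on $0\preceq Q\preceq I$, and $\Phi(\Pi_{S_k})=\|g_{S_k,0}\|^2$. The distance from $\theta\hat P$ to the set $\{Q:\Pi_{S_k}\preceq Q\preceq I\}$ tends to zero in probability. Bounded convergence gives

$$\limsup\mathbb E\,\mathcal R(\hat h)\le\|g\|^2-\|g_{S_k,0}\|^2=\|g-g_{S_k,0}\|^2.\qquad∎$$

### C Proof of Theorem 2

**Part (i).** Unless its risk is infinite, $\tilde h$ lies in $\operatorname{span}(w_1,\dots,w_N)\cap L_2$. This space has dimension at most $N$ and is independent of $U$. Let $\Pi$ be the projection onto it.

For any orthonormal basis of $\mathbb R^d$, the $\binom dk$ parities formed from $k$ of its vectors are orthogonal, each with squared norm $1/4$. The squared norms of their projections sum to at most $N/4$. Averaging over a uniform basis gives $\mathbb E\|\Pi h_0\|^2\le N/(4\binom dk)$. Since $\mathcal R(\tilde h)\ge\frac14-\|\Pi h_0\|^2$, part (i) follows.

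**Part (ii).** Constants $c,C$ now depend only on $k$. Let $\mathcal K$ be the span of the columns of all matrices $W_t$ chosen, and all sums observed, so far. We track

$$b=\|\Pi_{\mathcal K}U\|_F^2,$$

in the spirit of query lower bounds for principal components (Simchowitz et al. [2018]).

The hypothesis implies $\dim\mathcal K\le(2T+1)s=o(d)$, and $m\le d^{k-1}$ for large $d$. It also allows us to choose $\beta\to0$ with

$$m\beta^{k-1}\le1,\qquad\frac{\beta d}{sT}\to\infty.$$

Write $d'=\dim\mathcal K^\perp\ge d/2$.

*Step 1: choosing weights.* We claim that, given the learner's observations and randomness, the law of $U$ is invariant under the orthogonal group of $\mathcal K^\perp$.

This holds initially, and choosing $W_t$ only passes to a subgroup. The joint law of $U$ and a fresh batch is then invariant under the simultaneous action of that subgroup. The observed triples are invariants, so conditioning on them preserves this property. The observed sum is equivariant, so conditioning on it leaves invariance under its stabilizer. That stabilizer is the orthogonal group of the new $\mathcal K^\perp$, which proves the claim.

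Consequently, each choice of $W_t$ increases $b$ by at most $2ks/d$ in expectation.

*Step 2: the signal in one observation.* Condition on $U$ and on the past, including $W_t$, and suppose $b\le\beta$. Put $Q=U^\top\Pi_{\mathcal K}U$ and $\Lambda=(I-Q)^{1/2}$. Then $\|\Lambda-I\|\le b$, and $\Pi_{\mathcal K^\perp}U=U'\Lambda$ for a matrix $U'$ with orthonormal columns.

Write $\Pi_{\mathcal K^\perp}X=\varrho\,\Theta$ with $\varrho>0$ and $|\Theta|=\sqrt{d'}$. Then

$$U^\top X=y+\varrho\Lambda\xi,\qquad y=U^\top\Pi_{\mathcal K}X\sim N(0,Q),\qquad\xi=U'^\top\Theta.$$

Given $(\Pi_{\mathcal K}X,|X|,Y)$, the law of $\Theta$ has density proportional to $1+Yg(y+\varrho\Lambda\xi)$ with respect to the uniform law on its sphere. This density lies in $[1/3,3]$. The conditional mean $\mu$ of $\xi$ satisfies

$$|\mu|\le2|F(y,\Lambda)|,\qquad F(y,\Lambda):=\mathbb E_{\rm unif}[\xi\,g(y+\varrho\Lambda\xi)].$$

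Under the uniform law, $\xi$ has density $p(\xi)\propto(1-|\xi|^2/d')_+^{(d'-k-2)/2}$. For large $d$ and $j\le k$, this density satisfies $|\nabla^jp(\xi)|\le C(1+|\xi|)^je^{-|\xi|^2/4}$. Changing variables to $y+\varrho\Lambda\xi$ moves all dependence on $(y,\Lambda)$ out of $g$. Hence the derivatives of $F$ of order at most $k-1$ are bounded by $C$ when $\varrho\in[1/2,2]$ and $\|\Lambda-I\|\le1/2$.

If the diagonal matrix $J$ flips one coordinate, then $F(Jy,J\Lambda J)=-JF(y,\Lambda)$. So $F_a$ is odd under flipping any coordinate other than $a$. Every Taylor monomial of $F_a$ at $(0,I)$ must therefore involve all the other $k-1$ indices. A factor $y_i$ involves one index and has size at most $|y|$. A factor $(\Lambda-I)_{ij}$ involves at most two and has size at most $b$.

For $\varrho\in[1/2,2]$ and $|y|\le1$, Taylor's theorem now gives

$$|F(y,\Lambda)|\le C(|y|+\sqrt b)^{k-1}.$$

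For $|y|>1$ the same bound holds because $|F|\le C$. Since $\mathbb P(\varrho\notin[1/2,2])\le e^{-cd}$,

$$\mathbb E|\mu|^2\le C(b^{k-1}+e^{-cd}).\tag{15}$$

The same smoothness argument applies to $\mathbb E_{\rm unif}\,g(y+\varrho\Lambda\xi)$, which vanishes at $(0,I)$. It gives

$$\big\|\mathbb E[h_0(X)\mid\Pi_{\mathcal K}X,|X|]\big\|^2\le C(b+e^{-cd}).\tag{16}$$

*Step 3: observing a gradient.* Condition further on $(\Pi_{\mathcal K}X_i,|X_i|,Y_i)_{i\le m}$ and on the learner's randomness. The $\psi_i$ are then fixed, and the $\Theta_i$ are independent.

Let $O$ be an orthonormal basis of the column space of the matrix with rows $\varrho_i\psi_i^\top$. It has at most $s$ columns, and we may assume it has at least one. The new directions added to $\mathcal K$ are spanned by the columns of $\Xi=(\Theta_1,\dots,\Theta_m)O$. Hence $b$ increases by at most

$$\min\big\{k,\ \|U'^\top\Xi\|_F^2/\sigma_{\min}(\Xi)^2\big\}.$$

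Separating means and variances, and using $\mathbb E|\xi_i|^2\le3k$, gives

$$\mathbb E\|U'^\top\Xi\|_F^2\le3ks+\sum_i|\mu_i|^2.\tag{17}$$

For the denominator, the lower bound on the densities gives $\mathbb E|\Theta_i-\mathbb E\Theta_i|^2\ge d'/3$. Thus $\Sigma:=\mathbb E\,\Xi^\top\Xi\succeq(d'/3)I$.

The uniform law on the sphere of radius $\sqrt{d'}$ in $\mathbb R^{d'}$ satisfies a logarithmic Sobolev inequality with an absolute constant. This remains true after multiplication by a density in $[1/3,3]$ and after taking products. It implies that 1-Lipschitz functions are sub-Gaussian with an absolute constant (Ledoux [2001], Chapter 5).

The function $|\Xi z|$ is $|z|$-Lipschitz in $(\Theta_1,\dots,\Theta_m)$. So for each fixed $z$,

$$\big||\Xi z|^2-z^\top\Sigma z\big|\le\tfrac14z^\top\Sigma z$$

except with probability $2e^{-cd}$. Apply this on a $1/4$-net, of size at most $9^s$, of the unit sphere in the $\Sigma$-norm. Since $s=o(d)$, we obtain $\sigma_{\min}(\Xi)^2\ge d'/6$ except with probability $e^{-cd}$, after decreasing $c$.

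By (15) and (17), while $b\le\beta$ the expected increase of $b$ from an observed sum is at most

$$\frac Cd\big(s+m\beta^{k-1}+me^{-cd}\big)+ke^{-cd}\le\frac{Cs}d.$$

*Step 4: conclusion.* Sum the increments up to the first time that $b$ exceeds $\beta$. By Steps 1 and 3 and Markov's inequality, the probability that this ever happens is at most $CsT/(\beta d)\to0$.

On the complementary event, $\tilde h$ is a function of $(\Pi_{\mathcal K}x,|x|)$ for a space $\mathcal K$ with $b\le\beta$. By (16),

$$\mathcal R(\tilde h)\ge\tfrac14-C(\beta+e^{-cd})\to\tfrac14.\qquad∎$$
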